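# How Far the Kernel Sequence Method Can Go in Empirical Bayes Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study empirical Bayes estimation of the natural parameter of an exponential family when the prior is supported in a fixed compact interval. Gupta and Li obtained the regret $O(n^{-1}(\ln n)^7(\ln\ln n)^2)$ by the kernel sequence method. For the normal family, we show that the best worst-case regret of this method, over all nonrandom kernels and bandwidths, is asymptotic to $(\ln n)^2(\ln\ln n)^3/(3\pi^4n)$. For carriers comparable to $e^{-|x|}$, we treat all ratios of two linear statistics with nonrandom weights. Their best worst-case regret has exact order $n^{-1}\ln n\,(\ln\ln n)^3$, while a two-stage estimator attains $O(n^{-1}\ln n)$. For these carriers, therefore, no such ratio is rate optimal.

*AMS Subject classification:* Primary 62C12, 62G05.

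*Key words and phrases:* Empirical Bayes; exponential family; kernel sequence method; $f$-modeling; regret; exact constant.

## 1 Introduction

Let $X$ have density
$$f_\theta(x)=c(\theta)e^{\theta x}h(x),\qquad x\in\mathbb R,$$
where $h$ is known. The parameter has an unknown prior $G$ in the class $\mathcal G$ of all distributions on a known interval $\Theta=[\theta_1,\theta_2]$, with $\theta_1<\theta_2$. Put $\alpha_G(x)=\int c(\theta)e^{\theta x}dG(\theta)$ and $\psi_G=\alpha_G'$. The marginal density is $f_G=\alpha_Gh$, and the Bayes estimator under squared error loss is $\phi_G=\psi_G/\alpha_G$. An estimator $\phi_n$ built from an independent sample $X_1,\dots,X_n$ from $f_G$ has regret
$$r(\phi_n,G)=\int e_G(x)\,dx,\qquad e_G(x)=f_G(x)\,E_G(\phi_n(x)-\phi_G(x))^2. \tag{1}$$

The classical approach estimates $\alpha_G$ and $\psi_G$ linearly and divides:
$$\alpha_n(x)=\frac1n\sum_{j=1}^n\frac{K_0(x,X_j-x)}{h(X_j)},\qquad \psi_n(x)=\frac1n\sum_{j=1}^n\frac{K_1(x,X_j-x)}{h(X_j)},\qquad \phi_n=\Pi\Big(\frac{\psi_n}{\alpha_n}\Big). \tag{2}$$
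Here $\Pi$ is the projection onto $\Theta$, and a ratio with denominator zero is read as $\theta_1$.

We call (2) a *ratio rule* when $K_0,K_1$ are arbitrary nonrandom real Borel functions, which may depend on $n$, $h$ and $\Theta$. Every ratio of two linear statistics, projected onto $\Theta$, has this form. We call (2) a *kernel sequence rule* when $K_i(x,t)$ depends on $x$ only through whether $x\ge0$ or $x<0$. Bandwidths are absorbed into the kernels. The two classes are denoted by $\mathcal R_n\supset\mathcal K_n$.

Gupta and Li (2001) improved the rates of Singh (1979) by using polynomial kernels of growing order; see also Li, Gupta and Liese (2005). On the real line their estimator belongs to $\mathcal K_n$. They gave the upper bound $O(n^{-1}(\ln n)^7(\ln\ln n)^2)$ and a minimax lower bound of order $1/n$. For the normal family the minimax regret is now known to have order $n^{-1}(\ln n/\ln\ln n)^2$. The lower bound is due to Polyanskiy and Wu (2021), and the upper bound to Chen and Wu (2026), who estimate the prior.

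Could better kernels reach the minimax rate? For Poisson means with bounded priors, Robbins' ratio of counts does reach it (Polyanskiy and Wu, 2021). Shen and Wu (2022) showed that it fails for heavy-tailed priors. Theirs is the closest negative result we know for what Efron (2014) calls $f$-modeling, but it concerns particular estimators and unbounded priors. We treat bounded priors and whole classes of estimators, in two cases:

- **Case N:** $h(x)=e^{-x^2/2}$.
- **Case E:** $h(x)e^{|x|}$ is bounded away from $0$ and $\infty$, and $\Theta\subset(-1,1)$.

In Case N we prove
$$\inf_{\mathcal K_n}\sup_{\mathcal G}r\sim\frac{(\ln n)^2(\ln\ln n)^3}{3\pi^4\,n}. \tag{3}$$
In Case E we prove
$$\inf_{\mathcal R_n}\sup_{\mathcal G}r\asymp\inf_{\mathcal K_n}\sup_{\mathcal G}r\asymp\frac{\ln n\,(\ln\ln n)^3}{n},\qquad \inf_{\text{all }\phi_n}\sup_{\mathcal G}r=O\Big(\frac{\ln n}{n}\Big). \tag{4}$$
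The lower bounds assume nothing about the moments, supports or smoothness of the kernels. They do not require $\alpha_n$ or $\psi_n$ to be consistent.

Several ideas have counterparts elsewhere. Linear density estimators are suboptimal over some Besov classes (Donoho et al., 1996). An extra logarithm appears in polynomial inequalities with the weight $e^{-|x|}$ (Lubinsky, 2007; Bizeul and Klartag, 2025). The loss of accuracy in analytic continuation along a strip, which drives our lower bounds, is classical; see Trefethen (2020).

Section 2 gives the lower bounds, and Section 3 constructs the estimators. Examples are in Section 4, proofs in Section 5, and a discussion in Section 6.

## 2 Lower Bounds

Throughout,
$$L=\ln n,\quad \ell=\ln\ln n,\quad R=\sqrt{2L},\quad d=\theta_2-\theta_1,\quad\theta_0=\tfrac12(\theta_1+\theta_2),\quad M=|\theta_1|\vee|\theta_2|.$$
The point mass at $\theta_0$ is $G_0$, and $f_0,\alpha_0,P_0,E_0$ refer to it. We take $n$ large. The positive constants $c,C$ may change from line to line. They and the $o(1)$ terms are uniform in the rule, the prior and $x$. Put
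$$w_x(t)=(e^{\theta_1t}+e^{\theta_2t})\,\frac{h(x)}{h(x+t)}.$$

### 2.1 Reduction to a Linear Problem

A ratio can have small risk even if its two terms have large variances, because their errors may cancel or be removed by $\Pi$. The first lemma shows that after rescaling and discarding a rare set, the kernels of a good rule are nearly unbiased and have moderate norm.

**Lemma 2.1.** *Assume Case N or E. Fix $\gamma\in(0,1)$ and put $\kappa=\gamma/7$. Let $\phi_n\in\mathcal R_n$ satisfy $\sup_{\mathcal G}r\le L^3/n$. There is a set $\mathcal X$, whose complement has measure at most $C/L$ in each interval $[j,j+1]$, with the following property. If $x\in\mathcal X$ and*
$$nf_0(x)e^{-3d|x|}\ge n^\gamma, \tag{5}$$
*then there are a Borel set $S=S_x$ and a number $m=m_x\ne0$ such that $K=(K_0,K_1)(x,\cdot)$ satisfies:*

(a) $P_0(X-x\notin S)\le n^{-1-\kappa}$;

(b) $|K(t)|e^{\theta_0t}\le|m|\,n^{1-\kappa}f_0(x+t)$ *for* $t\in S$;

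(c) $\int_S|K|^2w_x\,dt\le L^7m^2$;

(d) $\big|\int_SK(t)e^{\theta t}dt-m(1,\theta)\big|\le|m|n^{-\kappa}$ *for $\theta=\theta_0$, and for all $\theta\in\Theta$ outside a set of measure at most $n^{-\kappa}$;*

(e) $\displaystyle e_{G_0}(x)\ge\frac{1-o(1)}{nm^2}\int_S(K_1-\theta_0K_0)^2e^{\theta_0t}\frac{h(x)}{h(x+t)}\,dt-n^{-2}$.

### 2.2 An Extremal Problem in a Strip

Weighted norm bounds on a kernel control its Laplace transform in a vertical strip. If the transform is very close to a linear function on a disc, it must stay close up to a height of about $\ell/\pi$ times the width of the strip. Plancherel's theorem then forces a large variance.

**Lemma 2.2.** *Let $|a|\le C$ and $c\le W\le L$. Let $k$ be a real function with*
$$\int k^2(e^{2at}+e^{2(a+W)t})\,dt\le L^C,$$
*and put $F(z)=\int k(t)e^{zt}dt$. Suppose that $|F(z)-(z-\theta_0)|\le e^{-cL/\ell}$ on a disc with real center and radius at least $cW/\ell$, contained in the strip $a<\operatorname{Re}z<a+W$. Then for fixed $\eta>0$, uniformly in $\sigma\in[a+\eta W,a+(1-\eta)W]$,*
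$$\int k^2e^{2\sigma t}dt\ge(1-o(1))\frac{W^3\ell^3}{3\pi^4}.$$

In Case N the strip arises because one kernel must serve many values of $x$. In Case E it arises at each single $x$, because one kernel must serve many values of $\theta$.

**Lemma 2.3.** *In Case E there are $\varepsilon\in(0,1/60]$ and $c>0$ with the following property. Let $0\le x\le\varepsilon L$, and let $k$ be real with $\int k^2w_x\,dt\le L^8$. Suppose that*
$$\Big|\int k(t)e^{\theta t}dt-(\theta-\theta_0)\Big|\le n^{-1/15} \tag{6}$$
*for all $\theta\in\Theta$ outside a set of measure at most $n^{-1/15}$. Then $\int k^2e^{(\theta_0+1)t}dt\ge c\ell^3$.*

### 2.3 The Lower Bounds

**Theorem 2.1.** *In Case N,*
$$\inf_{\phi_n\in\mathcal K_n}\sup_{G\in\mathcal G}r(\phi_n,G)\ge(1-o(1))\frac{L^2\ell^3}{3\pi^4n}.$$

**Theorem 2.2.** *In Case E,*
$$\inf_{\phi_n\in\mathcal R_n}\sup_{G\in\mathcal G}r(\phi_n,G)\ge\frac{cL\ell^3}{n}.$$

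The factor $\ell^3$ also appears in the local problem, and there it applies to all estimators.

**Theorem 2.3.** *In Case E, every estimator $\phi_n$ satisfies $\sup_{G\in\mathcal G}e_G(x)\ge c\ell^3/n$ at every $x\in[0,\varepsilon L]$.*

The proofs of these lemmas and theorems are given in Section 5.

## 3 Construction of Estimators

We use a form of the usual ratio inequality (compare Singh, 1979). For $\eta>0$,
$$|\Pi(\psi_n/\alpha_n)-\phi_G|\le(1+\eta)\frac{|\psi_n-\psi_G|}{\alpha_G}+C_\eta\frac{|\alpha_n-\alpha_G|}{\alpha_G}. \tag{7}$$
If $\alpha_n\ge\alpha_G/(1+\eta)$, the left side is at most $(1+\eta)|\psi_n-\phi_G\alpha_n|/\alpha_G$, which gives (7). Otherwise the last term exceeds $d$ for a suitable $C_\eta$.

Suppose that the kernels used at $x$ satisfy
$$\Big|\int K_i(t)e^{\theta t}dt-\theta^i\Big|\le n^{-2},\qquad|\theta|\le M,\quad i=0,1. \tag{8}$$
Put $I_i(x)=\sup_{|\theta|\le M}\int K_i^2e^{\theta t}\,\frac{h(x)}{h(x+t)}\,dt$. The biases of $\alpha_n$ and $\psi_n$ are then at most $n^{-2}\alpha_G(x)$. Their variances are at most $I_i(x)\alpha_G(x)/(nh(x))$, with $i=0$ and $i=1$ respectively. By (7) and Minkowski's inequality,
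$$\sqrt{ne_G(x)}\le(1+\eta)\sqrt{I_1(x)}+C_\eta\big(\sqrt{I_0(x)}+1\big). \tag{9}$$

### 3.1 An Optimal Kernel Sequence

For $b>0$ and $N=L\ell$, define
$$Q_b(z)=1-\exp(-Ne^{iz/b})-\exp(-Ne^{-iz/b}),\qquad k_b(t)=\frac1{2\pi}\int Q_b(iy)e^{-iyt}dy.$$
The function $k_b$ is real and smooth. It resembles the flat-top kernels of Politis and Romano (1999), but its transform is nearly flat across a complex strip.

**Lemma 3.1.** *Fix $\beta\in(0,1)$. In the strip $|\operatorname{Re}z|\le\beta\pi b/2$, the Laplace transforms of $k_b$ and $-k_b'$ are $Q_b(z)$ and $zQ_b(z)$. In this strip, $|Q_b(z)-1|\le n^{-3}$ when $|\operatorname{Im}z|\le b$. Uniformly in $b$ and $|\sigma|\le\beta\pi b/2$,*
$$\frac1{2\pi}\int|Q_b(\sigma+iy)|^2dy\sim\frac{b\ell}{\pi},\qquad\frac1{2\pi}\int y^2|Q_b(\sigma+iy)|^2dy\sim\frac{(b\ell)^3}{3\pi}.$$

In Case E take $b=1$, $K_0=k_b$ and $K_1=-k_b'$. Since $1<\pi/2$, Lemma 3.1 gives (8). With Plancherel's theorem it also gives $I_i(x)\le C\int K_i^2e^{2|t|}dt\le C\ell^3$. Moreover $e_G(x)\le d^2f_G(x)\le Ce^{-(1-M)|x|}$. Together with (9), this proves the following theorem.

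**Theorem 3.1.** *In Case E this kernel sequence rule satisfies*
$$\sup_{\mathcal G}r(\phi_n,G)\le\int\sup_{\mathcal G}e_G(x)\,dx\le\frac{CL\ell^3}{n}.$$

In Case N the kernel must be tilted, truncated and slightly corrected.

**Lemma 3.2.** *Assume Case N. Fix $\eta\in(0,1/20)$ and put $b=(\frac12+6\eta)R/\pi$. There are kernels $K_0,K_1$ satisfying (8) such that, uniformly for $0\le x\le(1+\eta)R$,*
$$I_0(x)=O(b\ell),\qquad I_1(x)\le(1+o(1))\frac{(b\ell)^3}{3\pi}.$$

Use these kernels for $x\ge0$, and use $K_0(-t)$ and $-K_1(-t)$ for $x<0$. The region $|x|>(1+\eta)R$ has probability $O(1/n)$ under every $f_G$. Hence (9) gives
$$n\sup_{\mathcal G}r\le(1+o(1))\,2(1+\eta)^3R\,\frac{(b\ell)^3}{3\pi}.$$
Since $\eta$ is arbitrary and $R^4=4L^2$, we obtain the next theorem.

**Theorem 3.2.** *In Case N, $\ \inf_{\mathcal K_n}\sup_{\mathcal G}r\le(1+o(1))L^2\ell^3/(3\pi^4n)$.*

### 3.2 An Estimator That Beats Every Ratio Rule in Case E

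The priors behind Theorem 2.3 are those for which $\ln\alpha_G$ bends near $x$. Its slope is monotone and stays in $\Theta$, so the total amount of bending is bounded for each prior. We use half of the sample to locate the bends and adapt the kernels to them.

Let $T=\lceil4L/(1-M)\rceil$. For integers $|j|\le T$, let $N_j$ count the first $\lfloor n/2\rfloor$ observations in $[j,j+1)$, and put $\hat q_j=(N_j+L)\cosh(j)/n$. Let $U$ be the supremum of all affine functions with slope in $[-1,1]$ that are at most $\ln\hat q_j$ at each such $j$. It is convex, with slope $-1$ to the left of $-T$ and slope $1$ to the right of $T$. Therefore
$$\tfrac12(|t|+U(t))=u_0+\int|t-a|\,d\mu(a)$$
for a number $u_0$ and a probability measure $\mu$ on $[-T,T]$.

For $\operatorname{Im}z\ge0$, using the principal logarithm, put
$$\chi(z)=-\frac{2i}{\pi}\,z\log\frac{1-iz}{T},\qquad\Phi(z)=\exp\Big\{4iz-u_0+\int\chi(z-a)\,d\mu(a)\Big\}.$$
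On the real line, $|\Phi|^2$ imitates the weight $h/\alpha_G$ that Chen and Wu (2026) use in the normal case. For $\operatorname{Im}z>0$, sum over the remaining $n'=\lceil n/2\rceil$ observations to form
$$\hat\alpha(z)=\frac1{2\pi i\,n'\,\Phi(z)}\sum_j\frac{\Phi(X_j)\,1\{|X_j|\le T\}}{h(X_j)(X_j-z)}.$$
This is an empirical version of Carleman's continuation formula (see Aizenberg, 1993).

For $|x|\le T/2$ let
$$\rho(x)=1+\int\ln\frac{2T}{1+|x-a|}\,d\mu(a),\qquad z_\omega=x+\frac{e^{i\omega}}{\rho(x)},$$
and define
$$\alpha_n(x)=\frac1\pi\operatorname{Re}\int_0^\pi\hat\alpha(z_\omega)\,d\omega,\qquad\psi_n(x)=\frac{\rho(x)}\pi\operatorname{Re}\int_0^\pi\hat\alpha(z_\omega)e^{-i\omega}d\omega. \tag{10}$$
The integrals converge almost surely. Put $\phi_n^*=\Pi(\psi_n/\alpha_n)$ for $|x|\le T/2$, and $\phi_n^*=\theta_0$ elsewhere.

**Theorem 3.3.** *In Case E, $\ \sup_{\mathcal G}r(\phi_n^*,G)\le CL/n$.*

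Theorems 2.1–2.3 and 3.1–3.3 combine as follows.

**Corollary 3.1.** *Relation (3) holds in Case N, and (4) holds in Case E. In Case E, with infima over all estimators, we also have*
$$\inf_{\phi_n}\int\sup_{\mathcal G}e_G(x)\,dx\asymp\frac{L\ell^3}{n},\qquad\inf_{\phi_n}\sup_{\mathcal G}\int e_G(x)\,dx=O\Big(\frac Ln\Big). \tag{11}$$

## 4 Examples

**Example 1.** (*Normal family.*) This is the first example of Gupta and Li (2001). By (3), their factor $(\ln n)^7(\ln\ln n)^2$ can be lowered to $(\ln n)^2(\ln\ln n)^3$ within their method, and no further. The constant does not depend on $\Theta$. The best kernel sequence rule exceeds the minimax regret by a factor of order $(\ln\ln n)^5$.

**Example 2.** (*Asymmetric Laplace family.*) Let $f_\theta(x)=\frac12(1-\theta^2)e^{\theta x-|x|}$.

**Example 3.** (*Logistic carrier.*) Let $X$ be the logit of a $\mathrm{Beta}(1+\theta,1-\theta)$ variable, so that $h(x)=e^x/(1+e^x)^2$.

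**Example 4.** (*Hyperbolic secant family.*) Let $f_\theta(x)=\cos(\pi\theta/2)\,e^{\theta x}/(\pi\cosh x)$.

For $\Theta\subset(-1,1)$, Examples 2–4 belong to Case E and also to Case I of Gupta and Li. In each of them, every ratio rule misses the minimax regret by a factor of at least $c(\ln\ln n)^3$. The last two carriers are real analytic, so the loss is not caused by roughness of $h$.

## 5 Proofs

For fixed $x$, let $g$ be the marginal density proportional to $(e^{\theta_1(y-x)}+e^{\theta_2(y-x)})h(y)$. Then $2/g(x)=1/f_{\theta_1}(x)+1/f_{\theta_2}(x)$. It follows that
$$ce^{-d|x|}f_0(x)\le g(x)\le Cf_0(x),\qquad f_0(y)\le Ce^{d|x|}g(y)\quad\text{for all }y. \tag{12}$$
We also use the inequality of Esseen (1968); see Petrov (1975, Chapter III). For i.i.d. real variables $\xi_i$ and $\lambda>0$, with an absolute constant $C$,
$$\sup_aP\Big(a\le\sum_{i=1}^n\xi_i\le a+\lambda\Big)\le C\Big[nE\min\Big\{1,\frac{(\xi_1-\xi_2)^2}{\lambda^2}\Big\}\Big]^{-1/2}. \tag{13}$$

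**Proof of Lemma 2.1.**

*Step 1: test priors.* For $j\in\mathbb Z$, $\theta\in\Theta$ and $p\in\{1,2,3\}^3$, let $G_{j,\theta,p}$ be the prior with
$$\alpha_G(y)\propto p_1e^{\theta_1(y-j)}+p_2e^{\theta_2(y-j)}+p_3e^{\theta(y-j)}.$$
For $x\in[j,j+1)$ put $D(x,\theta)=\max_pe_{G_{j,\theta,p}}(x)$, and let
$$\mathcal X=\Big\{x:D(x,\theta_0)+\int_\Theta D(x,\theta)\,d\theta\le L^4/n\Big\}.$$
Markov's inequality gives the stated bound on its complement.

Fix $x\in\mathcal X\cap[j,j+1)$ satisfying (5). All test priors with this $j$ have $f_G\asymp g$ uniformly on the line. Their values $\phi_G(x)$ are at distance at least $c$ from both ends of $\Theta$. So whenever $\phi_n(x)$ is close enough to $\phi_G(x)$, the denominator is nonzero and $\Pi$ is inactive.

Let $\delta_\theta^2$ be the maximum over $p$ of the mean squared error of $\phi_n(x)$ under $G_{j,\theta,p}$. Put $\delta^2=L^5/(ng(x))$. By the definition of $\mathcal X$, (5) and (12),
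$$\delta_{\theta_0}\le\delta,\qquad\int_\Theta\delta_\theta^2\,d\theta\le\delta^2,\qquad n^{-1/2}\le\delta\le e^{-d|x|}n^{-\gamma/3}. \tag{14}$$

*Step 2: concentration.* Put $V(y)=K(y-x)/h(y)$ and $Z=(Z_0,Z_1)=\sum_iV(X_i)$. Let $G',G''$ be the test priors with $\theta=\theta_0$ and $p=(3,1,1)$, $(1,3,1)$. Their Bayes values $\phi',\phi''$ at $x$ differ by at least $c$. Hence the linear forms $\lambda'(z)=z_1-\phi'z_0$ and $\lambda''(z)=z_1-\phi''z_0$ satisfy $|\lambda'(z)|\vee|\lambda''(z)|\ge c_1|z|$.

Let $s$ be the larger of the $0.9$-quantiles of $|Z|$ under $G'$ and $G''$. Then $P(|Z|\le s)\ge0.9$ under both priors, and $P(|Z|\ge s)\ge0.1$ under one of them. Chebyshev's inequality gives $P_{G'}(|\phi_n-\phi'|\le4\delta)\ge15/16$. Therefore $s>0$ and
$$P_{G'}\big(|Z|\le s,\ |\lambda'(Z)|\le4\delta s\big)\ge0.8. \tag{15}$$
The same holds for $G''$ and $\lambda''$.

Apply (13) to $\lambda'(V(X_i))$ under $G'$ and to $\lambda''(V(X_i))$ under $G''$. Both marginals are comparable to $g$, so
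$$nE_g\min\{1,|V(X_1)-V(X_2)|^2/(\delta s)^2\}\le C.$$
By Fubini's theorem there is a point $v\in\mathbb R^2$ with
$$nE_g\min\{1,|V-v|^2/(\delta s)^2\}\le C. \tag{16}$$

*Step 3: large summands are rare.* We claim that
$$nP_g(|V-v|>\beta s)\le C\delta^2/\beta^2,\qquad\delta\le\beta\le1. \tag{17}$$
By (16) we may assume $\beta\ge C_1\delta$, with $C_1$ a large constant. The set in (17) is the union of
$$A'=\{|V-v|>\beta s,\ |\lambda'(V-v)|\ge c_1|V-v|\}$$
and its analogue for $\lambda''$. By symmetry it suffices to bound $p'=P_{G'}(X\in A')$.

The vector $Z^{(i)}=Z-V(X_i)+v$ is independent of $X_i$. By (15) and (16), the event
$$B_i=\{|Z^{(i)}|\le2s,\ |\lambda'(Z^{(i)})|\le C\delta s\}$$
has $G'$-probability at least $1/2$. On $B_i\cap\{X_i\in A'\}$, writing $\Delta=|V(X_i)-v|$, we have $|\lambda'(Z)|\ge c_1\Delta/2$ and $|Z|\le2s+\Delta$. Thus $|\phi_n-\phi'|\ge c\beta$ on this event. This remains true if $\Pi$ is active or $Z_0=0$.

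Let $J$ count the indices $i$ for which this event occurs. Then $EJ\ge np'/2$, and $EJ^2\le np'+(np')^2\le Cnp'$ by (16). The second moment inequality and Chebyshev's inequality give
$$cnp'\le P_{G'}(J\ge1)\le C\delta^2/\beta^2.$$
This proves (17).

Put $S=\{t:|V(x+t)-v|\le\sqrt\delta\,s\}$, and write $1_S$ for $1\{X-x\in S\}$. From (16) and (17), integrating over $\beta$ for the second bound,
$$nP_g(X-x\notin S)\le C\delta,\qquad nE_g[|V-v|^21_S]\le CL\delta^2s^2. \tag{18}$$
With $G'$-probability at least $1-C\delta$, the vector $Z-nv$ equals the sum of the $n$ copies of $(V-v)1_S$. That sum has $L^2$ norm at most $C\sqrt{nL}\,\delta s$. Since $|Z|\le s$ with probability at least $0.9$, we get $n|v|\le s+C\sqrt{nL}\,\delta s$. By (14), $n|v|^2\le CL\delta^2s^2$. Consequently $\bar V=V1_S$ satisfies
$$|\bar V|\le2\sqrt\delta\,s,\qquad nE_g|\bar V|^2\le CL\delta^2s^2. \tag{19}$$

*Step 4: the means.* Put $u(\theta)=\int_SK(t)e^{\theta t}dt$ and $s_*=sh(x)/(ng(x))$. For a test prior write $\theta_3=\theta$, $u_i=u(\theta_i)$ and $a_i=(1,\theta_i)$. Let $q_i\propto p_ie^{\theta_i(x-j)}$ be the posterior weights at $x$. Then
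$$\mu_G:=nE_G\bar V=n\alpha_G(x)\sum_{i=1}^3q_iu_i,\qquad n\alpha_G(x)\asymp s/s_*.$$
By (18) and (19), $|Z-\mu_G|\le C\sqrt L\,\delta s$ with $G$-probability at least $0.95$. The definition of $s$ now gives
$$|\mu_{G'}|\vee|\mu_{G''}|\asymp s. \tag{20}$$

Suppose that $\delta_\theta\le\sqrt\delta$. By (14), this holds at $\theta_0$ and outside a set of measure at most $\delta$. With probability at least $15/16$ we then have $|Z_1-\phi_G(x)Z_0|\le4\sqrt\delta\,|Z|$. Replacing $Z$ by $\mu_G$ gives, for all 27 choices of $p$,
$$\det\Big(\sum q_iu_i,\sum q_ia_i\Big)=O(\omega),\qquad\omega=\sqrt\delta\,\big(\max_i|u_i|+s_*\big).$$
The coefficients of a quadratic form in $p$ are bounded by a constant times its maximum modulus on $\{1,2,3\}^3$. Hence
$$\det(u_i,a_i)=O(\omega),\qquad\det(u_i,a_k)+\det(u_k,a_i)=O(\omega).$$

Let $m_i$ be the first coordinate of $u_i$. The first relation gives $u_i=m_ia_i+O(\omega)$. The second then gives $(m_i-m_k)(\theta_k-\theta_i)=O(\omega)$. Since $\theta_3$ is at distance at least $d/2$ from $\theta_1$ or from $\theta_2$, we conclude that
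$$u_i=ma_i+O(\omega),\qquad i=1,2,3,$$
where $m=m_1$ does not depend on $\theta$. It follows that $\omega\le C\sqrt\delta(|m|+s_*)$. Taking $\theta=\theta_0$ and using (20) gives $|m|\asymp s_*$. Since $\sqrt\delta\le n^{-\gamma/6}$, this proves (d).

Part (a) follows from (12), (14) and (18). Since $s\asymp|m|ng(x)/h(x)$, part (b) follows from (12) and the first bound in (19). Part (c) follows from the second bound in (19), because
$$E_g|\bar V|^2=\frac{g(x)}{2h(x)^2}\int_S|K|^2w_x\,dt.$$

*Step 5: the risk at $G_0$.* Let $Y_i=\bar V(X_i)/(nm\alpha_0(x))$. By (b), (c), (d) and (5),
$$|Y_i|\le n^{-\kappa},\qquad nE_0|Y_i|^2\le L^7n^{-\gamma},\qquad nE_0Y_i=(1,\theta_0)+O(n^{-\kappa}).$$
By Bernstein's inequality, $|\sum Y_i-(1,\theta_0)|\le1/L$ outside an event of probability at most $\exp(-n^{\kappa/2})$.

Put $\xi_i=Y_{i1}-\theta_0Y_{i0}$, and let $A$ be the event that all $X_i-x$ lie in $S$. On $A$, outside the exceptional event, $\phi_n(x)-\theta_0=(1+O(1/L))\sum\xi_i$. Since $\xi_i$ vanishes when $X_i-x\notin S$, expanding the square gives
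$$E_0\Big[\Big(\sum\xi_i\Big)^21_A\Big]\ge nP_0(X-x\in S)^{n-1}E_0\xi_1^2=(1-o(1))\,nE_0\xi_1^2.$$
Here the cross terms are nonnegative, and the last step uses (a). The exceptional event contributes $o(n^{-2})$, because $|\sum\xi_i|\le Cn$. Finally,
$$f_0(x)\,nE_0\xi_1^2=\frac1{nm^2}\int_S(K_1-\theta_0K_0)^2e^{\theta_0t}\frac{h(x)}{h(x+t)}\,dt.$$
This proves (e). ∎

**Proof of Lemma 2.2.** Put $a'=a+W/L$ and $W'=W(1-2/L)$. By the Cauchy–Schwarz inequality, the function
$$H(z)=\frac{F(z)-z+\theta_0}{z-a+1}$$
is bounded by $L^{C'}$ in the strip $a'\le\operatorname{Re}z\le a'+W'$.

Let $z_0$ and $r_0$ be the center and radius of the given disc. The Green function of this strip with pole at $z_0$ is
$$\Gamma(\sigma+iy)=\frac12\ln\Big(1+\frac{2\sin s\,\sin s_0}{\cosh(\pi y/W')-\cos(s-s_0)}\Big),$$
where $s=\pi(\sigma-a')/W'$ and $s_0=\pi(z_0-a')/W'$. On the circle $|z-z_0|=r_0/4$ we have $\Gamma\le C\ell$ and $\ln|H|\le-cL/\ell$. The maximum principle for subharmonic functions that are bounded above gives, outside this circle,
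$$\ln|H|\le C'\ell-cL\ell^{-2}\,\Gamma.$$

Fix $\epsilon\in(0,1)$ and put $Y=(1-\epsilon)W\ell/\pi$. For the stated $\sigma$ we have $\sin s\ge c$, and also $\sin s_0\ge c/\ell$. Thus $\Gamma(\sigma+iy)\ge c\ell^{-1}L^{\epsilon-1}$ for $|y|\le Y$. It follows that $\ln|H|\le-cL^\epsilon\ell^{-3}$ on this segment; inside the circle this holds by hypothesis. Since $|z-a+1|\le L^2$ there, we get $|F(\sigma+iy)|\ge|y|-1$. By Plancherel's theorem,
$$\int k^2e^{2\sigma t}dt=\frac1{2\pi}\int|F(\sigma+iy)|^2dy\ge\frac{(Y-1)^3}{3\pi}.$$
As $\epsilon$ is arbitrary, the lemma follows. ∎

**Proof of Lemma 2.3.** For $x\ge0$,
$$h(x)/h(x+t)\ge c\max\{e^t,e^{-t-2x}\}. \tag{21}$$
Therefore
$$\int k^2(e^{(\theta_1+1)t}+e^{(\theta_2+1)t})\,dt\le CL^8,\qquad\int k^2e^{(\theta_1-1)t}dt\le CL^8n^{2\varepsilon}.$$
So $H(z)=\int ke^{zt}dt-z+\theta_0$ is analytic for $(\theta_1-1)/2<\operatorname{Re}z<(\theta_2+1)/2$. This strip contains $\Theta$ and the closed disc $D$ with center $(\theta_0+1)/2$ and radius $d/8$.

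Fix an open rectangle containing $\Theta\cup D$ whose closure lies in the strip. On it, $|H|$ and $|H'|$ are at most $n^{2\varepsilon}$. By (6) and the derivative bound, $|H|\le3n^{2\varepsilon-1/15}$ on all of $\Theta$.

The harmonic measure of $\Theta$ in the slit rectangle, extended by $1$ on $\Theta$, has a minimum $\omega\in(0,1]$ on $D$. The two-constants theorem gives $|H|\le3n^{2\varepsilon-\omega/15}$ on $D$. Take $\varepsilon=\omega/60$, and apply Lemma 2.2 with $a=(\theta_1+1)/2$, $W=d/2$ and $\sigma=(\theta_0+1)/2$. ∎

**Proof of Theorem 2.1.** We may assume $\sup_{\mathcal G}r\le L^3/n$. Fix a small $\eta>0$ and apply Lemma 2.1 with $\gamma=\eta$. Condition (5) holds on $\mathcal X_+=\mathcal X\cap[0,(1-\eta)R]$, and the pair $K$ is the same at all these points.

*The normalizations agree.* Let $x,x'\in\mathcal X_+$ with $|x-x'|\le2$. We have $f_0(x+t)\le e^{CR}f_0(x'+t)$ for $|x+t|\le2R$, and $P_0(|X|>2R)\le n^{-2}$. By (b) at $x$ and (a) at $x'$,
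$$\int_{S_x\setminus S_{x'}}|K_0|e^{\theta_0t}dt\le|m_x|n^{1-\kappa}(e^{CR}n^{-1-\kappa}+n^{-2})\le|m_x|n^{-\kappa}.$$
The same bound holds with $x$ and $x'$ exchanged. By (d), the integral of $K_0e^{\theta_0t}$ over $S_x\cap S_{x'}$ equals both $m_x(1+O(n^{-\kappa}))$ and $m_{x'}(1+O(n^{-\kappa}))$. Any two points of $\mathcal X_+$ are joined by $O(R)$ such steps. Hence $m_x/m_{x'}=1+o(1)$ uniformly on $\mathcal X_+$.

*One kernel with two norm bounds.* Choose $x_0,x_*\in\mathcal X_+$ with $x_0\le1$ and $x_*\ge(1-\eta)R-2$. Let $x\in\mathcal X_+\cap[2\eta R,(1-3\eta)R]$, and put
$$\tilde k=(K_1-\theta_0K_0)1_{S_{x_0}}/m_{x_0},\qquad k=\tilde k\,1_{S_x\cap S_{x_*}}.$$
Since $w_y(t)\ge e^{(\theta_0+y)t+t^2/2}$, part (c) gives
$$\int\tilde k^2e^{(\theta_0+x_0)t+t^2/2}dt\le CL^7,\qquad\int k^2e^{(\theta_0+x_*)t}dt\le CL^7. \tag{22}$$
By the first bound, the Laplace transforms $\tilde F,F$ of $\tilde k,k$ are entire and bounded by $L^4e^{C(1+|z|^2)}$. In particular $|\tilde F'|\le CL^4$ on $\Theta$. So (d) yields $|\tilde F(\theta)-\theta+\theta_0|\le n^{-c}$ on all of $\Theta$.

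For $y\in\{x,x_*\}$ and $|t|\le\eta R/2$, we have $f_0(y+t)\ge n^{-1+\eta/2}$. By (a), the part of $[-\eta R/2,\eta R/2]$ outside $S_y$ has length at most $n^{-\eta/2}$. Hence the integral of $e^{C|t|-t^2/2}$ over the complement of $S_y$ is at most $n^{-c}$. By the Cauchy–Schwarz inequality and (22), $|F-\tilde F|\le n^{-c}$ on $\Theta$. Thus $H(z)=F(z)-z+\theta_0$ satisfies $|H|\le n^{-c}$ on $\Theta$.

*Smallness on a large disc.* Apply Hadamard's three circles theorem to $H(\theta_0+\frac d4(\zeta+\zeta^{-1}))$ on $1\le|\zeta|\le\sqrt L/\ell$. The logarithm of its modulus is at most $-cL$ on the inner circle and at most $CL/\ell^2$ on the outer one. On $|\zeta|=\sqrt L/(e\ell)$ it is therefore at most $-cL/\ell$. By the maximum principle, $|H(z)|\le e^{-cL/\ell}$ for $|z|\le cR/\ell$.

Lemma 2.2 now applies with $a=(\theta_0+x_0)/2$, $W=(x_*-x_0)/2$ and $\sigma=(\theta_0+x)/2$. Since $h(x)/h(x+t)\ge e^{xt}$, part (e) gives
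$$ne_{G_0}(x)\ge(1-o(1))\frac{(1-\eta)^3R^3\ell^3}{24\pi^4}.$$
This holds on a set of length $(1-5\eta-o(1))R$. The reflection $(x,\theta)\mapsto(-x,-\theta)$ gives the same bound on the negative half-line, at the same prior $G_0$. Add the two contributions, use $R^4=4L^2$, and let $\eta\downarrow0$. ∎

**Proof of Theorem 2.2.** Again assume $\sup_{\mathcal G}r\le L^3/n$. Apply Lemma 2.1 with $\gamma=1/2$, so that $\kappa=1/14$. Since $f_0(x)e^{-3dx}\ge ce^{-8x}$ for $x\ge0$, condition (5) holds on $[0,\varepsilon L]$.

For $x\in\mathcal X\cap[0,\varepsilon L]$, parts (c) and (d) show that $k=(K_1-\theta_0K_0)1_S/m$ satisfies the hypotheses of Lemma 2.3. That lemma, (21) and (e) give $e_{G_0}(x)\ge c\ell^3/n$. Integration over $x$ completes the proof. ∎

**Proof of Theorem 2.3.** By (21), $w_x(t)\ge ce^{(\theta_0+1)t}$. Put $A^2=c_2\ell^3$ with $c_2$ small. By Lemma 2.3, no function $k$ with $\int k^2w_x\le A^2$ satisfies (6) on all of $\Theta$.

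For a finitely supported signed measure $\nu$ on $\Theta$, write $\Delta_\nu(t)=\int e^{\theta t}d\nu$ and $\lambda(\nu)=\int(\theta-\theta_0)d\nu$. Let $\|\nu\|$ be its total variation. There is a $\nu$ with
$$\lambda(\nu)>A\Big(\int\Delta_\nu^2/w_x\Big)^{1/2}+n^{-1/15}\|\nu\|. \tag{23}$$
Otherwise the Hahn–Banach theorem would give a $k$ with $\int k^2w_x\le A^2$ and $|\lambda(\nu)-\int k\Delta_\nu|\le n^{-1/15}\|\nu\|$ for all $\nu$. Taking point masses would give (6).

Scale $\nu$ so that $\lambda:=\lambda(\nu)=A/\sqrt{ng(x)}$. Since $g(x)\ge cn^{-1/30}$, (23) gives $\|\nu\|=o(1)$ and $\|\nu\|^2=o(\lambda)$. Let $\nu=\nu_+-\nu_-$ be the Jordan decomposition, and put
$$p_\pm(x+t)=\frac{g(x)h(x+t)}{2h(x)}\big(e^{\theta_1t}+e^{\theta_2t}+\Delta_{\nu_\pm}(t)\big).$$
Then $g\le p_\pm\le2g$. After normalization, $p_\pm$ are the marginals of priors $G_\pm\in\mathcal G$, with $f_{G_\pm}(x)\ge g(x)/2$. Their Bayes values at $x$ are $\theta_0+\lambda(\nu_\pm)/(2+\|\nu_\pm\|)$, which differ by $(\frac12+o(1))\lambda$.

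Projection onto the unit ball of $L^2$ is a contraction, so
$$\int\big(\sqrt{f_{G_+}}-\sqrt{f_{G_-}}\big)^2\le\int\frac{(p_+-p_-)^2}{4g}=\frac{g(x)}8\int\frac{\Delta_\nu^2}{w_x}\le\frac1{8n}.$$
By Le Cam's two-point bound, the mean squared error at $x$ is at least $c\lambda^2$ under one of $G_\pm$. For that prior, $e_G(x)\ge cg(x)\lambda^2=cA^2/n$. ∎

**Proof of Lemma 3.1.** Let $z=\sigma+iy$ lie in the strip, and put $u=Ne^{-|y|/b}$. The two exponents in $Q_b$ have moduli $u$ and $N^2/u$. Their real parts are at most $-\cos(\beta\pi/2)$ times these moduli. Hence
$$|Q_b(z)-1|\le2e^{-cu},\qquad|Q_b(z)|\le Cu.$$
The second bound justifies shifting the line of integration in the definition of $k_b$. Doing so in a slightly wider strip identifies the two Laplace transforms. The first bound gives $|Q_b-1|\le n^{-3}$ for $|y|\le b$. Together the bounds give
$$|Q_b(z)|^2=1\{|y|\le b\ln N\}+O\big(\exp(-\big||y|/b-\ln N\big|)\big).$$
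Since $\ln N\sim\ell$, the two asymptotic formulas follow. ∎

**Proof of Lemma 3.2.** Put $\tau=\eta R$, $J_0(t)=e^{-Rt/4}k_b(t)$ and $J_1=-J_0'$. By Lemma 3.1, $J_i$ has Laplace transform $z^iQ_b(z-R/4)$ for $-2\tau\le\operatorname{Re}z\le R/2+2\tau$. Uniformly for $\sigma$ in this range,
$$\int J_0^2e^{2\sigma t}dt=O(b\ell),\qquad\int J_1^2e^{2\sigma t}dt\sim\frac{(b\ell)^3}{3\pi}. \tag{24}$$

*Truncation.* The weight in $I_i(x)$ is $e^{2\sigma t+t^2/2}$ with $\sigma=(x+\theta)/2$. The numbers $\sigma$ and $\sigma\pm\tau$ lie in the range of (24). For $|t|\le\tau$, separating $|t|\le R^{-1/2}$ from the rest gives
$$e^{t^2/2}\le e^{1/(2R)}+e^{-\tau/\sqrt R}e^{2\tau|t|}.$$
So the truncated kernels $J_i1_{[-\tau,\tau]}$ satisfy the required bounds on $I_i$.

Their bias is the entire function
$$D_i(z)=z^i-\int_{-\tau}^\tau J_i(t)e^{zt}dt=\sum_{j\ge0}a_{ij}z^j.$$
For $|z|\le\tau$, Lemma 3.1 and the Cauchy–Schwarz inequality with weight $e^{4\tau|t|}$ give
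$$|D_i(z)|\le\tau n^{-3}+L^Ce^{-\tau^2}\le n^{-\eta^2}.$$
Hence $|a_{ij}|\le n^{-\eta^2}\tau^{-j}$.

*Correction.* We remove the remaining bias with a polynomial kernel of the kind used by Gupta and Li. Let $v=\lceil5L/\ell\rceil$. Let $P_i$ be the polynomial of degree at most $v$ on $[-\tau,0]$, extended by zero, with $\int P_it^jdt=j!\,a_{ij}$ for $0\le j\le v$.

Since $v\le\tau^2$, we have $|\int P_i\,(t/\tau)^jdt|\le n^{-\eta^2}$ for $j\le v$. The absolute values of the coefficients of the $j$th Legendre polynomial shifted to $[0,1]$ sum to at most $6^j$. Expanding $P_i$ in these polynomials gives
$$\int P_i^2\,dt\le C^vn^{-2\eta^2}=n^{-2\eta^2+o(1)}.$$

Take $K_i=J_i1_{[-\tau,\tau]}+P_i$. On $[-\tau,0]$ the weight in $I_i(x)$ is at most $e^{M\tau+\tau^2/2}=n^{\eta^2+o(1)}$. The correction therefore changes $\sqrt{I_i(x)}$ by $o(1)$. For $|\theta|\le M$, the left side of (8) is at most
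$$\sum_{j>v}\Big(\frac M\tau\Big)^j+\|P_i\|_1\sum_{j>v}\frac{(M\tau)^j}{j!}\le\exp\{-(\tfrac12-o(1))v\ell\}\le n^{-2}.\qquad∎$$

**Proof of Theorem 3.3.**

*The first stage.* Put $q(t)=\alpha_G(t)+(L/n)\cosh t$. The function $\ln q$ is convex, with slope in $[-1,1]$. We have $EN_j\asymp n\alpha_G(j)/\cosh j$. By Bernstein's inequality, with probability at least $1-1/n$,
$$|N_j-EN_j|\le EN_j/2+CL\quad\text{for all }|j|\le T.$$
The complementary event adds at most $d^2/n$ to the regret. Condition on a first half-sample in this event, so that $\hat q_j\asymp q(j)$.

Every tangent line of $\ln q$, lowered by a constant, is admissible in the definition of $U$. Also $U(j)\le\ln\hat q_j$, and both $U$ and $\ln q$ are Lipschitz. Hence $|U-\ln q|\le C$ on $[-T,T]$.

*Bounds on $\Phi$.* Direct calculation gives
$$\operatorname{Re}\chi(t+iy)=\frac2\pi\Big[y\ln\frac{|1+y-it|}{T}-t\arctan\frac t{1+y}\Big].$$
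For $y=0$ this lies between $-|t|$ and $1-|t|$. For $|t|\le2T$ and $0\le y\le T$ it is at most $1-|t|+2y$. Therefore, for $|t|\le T$ and $0\le y\le T$,
$$|\Phi(t)|^2\asymp h(t)/q(t),\qquad|\Phi(t+iy)|\le Ce^{-2y}|\Phi(t)|. \tag{25}$$

In the upper half-plane, $|\chi'(z)|\le C+\big|\ln(|1-iz|/T)\big|$. Thus, for $|x|\le T/2$, we have $|\Phi'/\Phi|\le C\rho(x)$ on the upper half of the unit disc about $x$. Since $\rho(x)\ge1$, it follows that $|\Phi(z_\omega)|\asymp|\Phi(x)|$. By Jensen's inequality,
$$\int_{-T/2}^{T/2}\rho(x)^3dx\le\sup_{|a|\le T}\int_{-T/2}^{T/2}\Big(1+\ln\frac{2T}{1+|x-a|}\Big)^3dx\le CT. \tag{26}$$

*The second stage.* The function $\alpha_G$ is entire, and $|\alpha_G(t+iy)|\le\alpha_G(t)\le q(t)$. By (25),
$$|(\alpha_G\Phi)(t+iy)|\le Ce^{-2y}\sqrt{f_G(t)}.$$
This is $O(n^{-2})$ on the top and the vertical sides of the rectangle $[-T,T]\times[0,T]$. Apply Cauchy's formula to $\alpha_G\Phi$ on this rectangle at $z=z_\omega$. The bottom side contributes exactly $\Phi(z)E\hat\alpha(z)$. The other sides have total length $4T$ and are at distance at least $T/2-1$ from $z$. Hence
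$$|E\hat\alpha(z)-\alpha_G(z)|\le\frac{C}{n^2|\Phi(z)|}.$$
By (25), $|\Phi|^2\alpha_G/h\le C$ on $[-T,T]$, so
$$E|\hat\alpha(z)-E\hat\alpha(z)|^2\le\frac C{n|\Phi(z)|^2}\int\frac{dt}{|t-z|^2}\le\frac{C\rho(x)}{n|\Phi(x)|^2\sin\omega}.$$

With $\alpha_G$ in place of $\hat\alpha$, the formulas (10) return $\alpha_G(x)$ and $\psi_G(x)$. This follows from Cauchy's formula and $\alpha_G(\bar z)=\overline{\alpha_G(z)}$. Since $(\sin\omega)^{-1/2}$ is integrable, Minkowski's inequality gives
$$E(\alpha_n-\alpha_G)^2+E(\psi_n-\psi_G)^2\le\frac{C\rho(x)^3q(x)}{nh(x)}.$$

Where $f_G(x)\ge L/n$ we have $q(x)\le C\alpha_G(x)$. By (7), the conditional value of $e_G(x)$ is then at most $C\rho(x)^3/n$. By (26), such points of $[-T/2,T/2]$ contribute $O(L/n)$ to the regret.

Finally, $f_G(x+t)\le Cf_G(x)e^{-(1-M)|t|}$ whenever $x$ and $t$ have the same sign. So the set $\{f_G<L/n\}$ has probability $O(L/n)$, and $\{|x|>T/2\}$ has probability $O(n^{-2})$. On both sets the loss is at most $d^2$. This completes the proof. ∎

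## 6 Summary and Discussion

For the normal family we have found the best worst-case regret of the kernel sequence method, including its constant. For carriers comparable to $e^{-|x|}$ we have found the best order among all ratio rules and shown that it is not minimax. Since $\phi_n^*$ never estimates the prior, the loss in Case E comes from fixing the weights before seeing the data.

Relation (11) also bears on the conversion of the global problem into a local one, which Gupta and Li use for their lower bound. For two priors, moving the supremum inside the integral costs at most a factor of $2$. For the whole class $\mathcal G$ in Case E it costs a factor of at least $c(\ln\ln n)^3$. In that case, no argument that bounds $e_G(x)$ uniformly in $G$ before integrating can give the minimax rate, whatever the estimator.

The results have three limitations.

1. Theorem 2.1 concerns $\mathcal K_n$ only. It says nothing about other ratio rules in the normal family, such as those that smooth $f_G$ instead of $\alpha_G$.
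2. Theorems 2.1 and 2.2 do not cover data-driven bandwidths or nonlinear modifications of the denominator.
3. We do not prove a lower bound matching Theorem 3.3. In Case E, the factor $(\ln\ln n)^3$ is therefore established as a lower bound on the price of using a ratio rule.

## References

[1] Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis*. Kluwer, Dordrecht.

[2] Bizeul, P. and Klartag, B. (2025). Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448.

[3] Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[4] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24**, 508–539.

[5] Efron, B. (2014). Two modeling strategies for empirical Bayes estimation. *Statist. Sci.* **29**, 285–301.

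[6] Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* **9**, 290–308.

[7] Gupta, S. S. and Li, J. (2001). Empirical Bayes estimation with kernel sequence method. Technical Report 01-11, Department of Statistics, Purdue University.

[8] Li, J., Gupta, S. S. and Liese, F. (2005). Convergence rates of empirical Bayes estimation in exponential family. *J. Statist. Plann. Inference* **131**, 101–115.

[9] Lubinsky, D. S. (2007). A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory* **3**, 1–105.

[10] Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer, Berlin.

[11] Politis, D. N. and Romano, J. P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. *J. Multivariate Anal.* **68**, 1–25.

[12] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

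[13] Shen, Y. and Wu, Y. (2022). Empirical Bayes estimation: When does $g$-modeling beat $f$-modeling in theory (and in practice)? arXiv:2211.12692.

[14] Singh, R. S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate. *Ann. Statist.* **7**, 890–902.

[15] Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* **60**, 901–915.
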